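\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\A}{\mathbb{A}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\T}{\mathtt{T}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\f}{\mathtt{f}}
\newcommand{\fix}{\curlywedge}
\newcommand{\dom}{\mathtt{dom}}
\newcommand{\supp}{\mathtt{supp}}
\newcommand{\Var}{\mathtt{Var}}
\newcommand{\abs}{\mathtt{abs}}
\newcommand{\atom}{\mathtt{atom}}
\newcommand{\Int}[2][\varsigma]{\llbracket #2\rrbracket_{#1}}
\newcommand{\rn}[1]{\ensuremath{(\mathbf{#1})}}
\newcommand{\rf}[1]{\ensuremath{({\fix}\mathbf{#1})}}

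\title{Soundness of Fixed-point Constraints in Strong Nominal Models:\\
A Proof without Renaming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nominal algebra can be presented with permutation fixed-point constraints in
place of freshness constraints. Caires-Santos, Fern\'andez and Nantes-Sobrinho
showed that the resulting calculus is sound, for every theory, in the models
carried by strong nominal sets. We give a short, self-contained proof of their
theorem that covers all the rules. It rests on one inclusion between sets of
atoms. The inclusion holds for each derivable fixed-point judgement under every
valuation, even one that violates the context. As a result, the fresh names
introduced by the rules are never renamed, and no $\alpha$-conversion is
performed in the model. We also show the converse: an algebra that validates
all derivable fixed-point judgements is strong.
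\end{abstract}

\section{Introduction}

Nominal algebra~\cite{GM} is an equational logic for languages with binders.
Its equations relate nominal terms~\cite{UPG} under assumptions $a\#X$, which
say that the atom $a$ is fresh for the value of $X$, and its models are built
on nominal sets~\cite{Pitts}. Ayala-Rinc\'on, Fern\'andez and
Nantes-Sobrinho~\cite{AFN} replaced freshness by constraints $\pi\fix t$, which
say that the permutation $\pi$ leaves $t$ unchanged. This makes nominal
unification modulo commutativity finitary.

The model theory of these constraints was studied by Caires-Santos, Fern\'andez
and Nantes-Sobrinho~\cite{CFN}. They found that the rules can fail in an
arbitrary nominal set. Their main theorem~\cite[Theorem~4.1]{CFN} is that the
rules are sound in models whose carrier is \emph{strong} in the sense of
Tzevelekos~\cite{Tze}. Later work~\cite{CFN25,CFGN} obtains soundness and
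completeness over general nominal sets for different calculi, which use the
``new'' quantifier. For the original calculus we know of no proof besides the
one in~\cite{CFN}.

That proof is an induction showing that derivable judgements are valid, and it
displays the case of the variable rule. Carrying it out for the other rules
meets an obstacle. Two rules pick fresh names $c_1,c_2$ and add assumptions
$(c_1\ c_2)\fix X$ to the context. These names are fresh for the syntax, but
they may occur in the value of $X$. The added assumptions are then false, and
the induction hypothesis says nothing about the valuation at hand. The usual
remedy is to rename, apply the hypothesis, and return to the original
abstraction by $\alpha$-conversion.

We avoid this detour by proving a different statement by induction. It assumes
nothing about the context, and instead records the atoms at which context and
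valuation \emph{clash}:
\begin{quote}
If $\Upsilon\vdash\pi\fix t$ is derivable, then every atom that is moved by
$\pi$ and lies in the support of the value of $t$ is a clash.
\end{quote}
The added assumptions create clashes only at $c_1$ and $c_2$. In a strong
model, a valuation that satisfies the context has no clashes at all.

The contributions of this paper are:
\begin{enumerate}
\item The statement above, for all algebras and valuations
(Lemma~\ref{lem:clash}).
\item A complete proof of soundness in strong models, for arbitrary theories
and both judgement forms (Theorem~\ref{thm:sound}). It assumes no result
of~\cite{CFN}, and it allows the fresh names to occur in the context.
\item The observation that the fixed-point rules are unsound in every algebra
that is not strong (Proposition~\ref{prop:converse}).
\end{enumerate}

The idea of reading a fixed-point context as freshness information comes from
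the syntactic translations of~\cite{AFN}. Its semantic form for strong sets
underlies~\cite[Theorem~3.4]{CFN}. The two lemmas of
Section~\ref{sec:semantics} are standard, and we treat axioms and congruences
in the usual way~\cite{GM}. What we add is the induction hypothesis with
clashes.

\paragraph{Organisation.}
Sections~\ref{sec:prelim} and~\ref{sec:semantics} set out the calculus and its
models. Section~\ref{sec:sound} proves the theorem.
Section~\ref{sec:discussion} compares the two proofs and gives the converse,
and Section~\ref{sec:conclusion} sums up.

\section{Preliminaries}\label{sec:prelim}

The calculus and its semantics are those of~\cite{CFN}.

\paragraph{Syntax.}
Let $\A$ (atoms) and $\V$ (variables) be disjoint countably infinite sets, and
let $\Sigma$ be a signature of term-formers with arities. A \emph{permutation}
is a bijection $\pi$ of $\A$ for which $\dom(\pi)=\{a\mid\pi(a)\neq a\}$ is
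finite. We write $(a\ b)$ for a swapping and $\pi^\rho$ for
$\rho\circ\pi\circ\rho^{-1}$, so that $\dom(\pi^\rho)=\rho(\dom(\pi))$. The
\emph{terms} are
\[
 t ::= a \mid \rho\cdot X \mid [a]t \mid \f(t_1,\dots,t_n).
\]
A term $\rho\cdot X$ is a \emph{suspension}, written $X$ when $\rho$ is the
identity. The set of variables of $t$ is $\Var(t)$. An atom \emph{occurs} in
$t$ if it appears as a subterm, as an abstracted atom, or in $\dom(\rho)$ for a
suspension $\rho\cdot X$ of $t$.

The term $\pi\cdot t$ is obtained by applying $\pi$ to the atom subterms and
abstracted atoms of $t$, and replacing each $\rho\cdot X$ by
$(\pi\circ\rho)\cdot X$. For a substitution $\sigma$, the term $t\sigma$ is
obtained by replacing each $\rho\cdot X$ by $\rho\cdot(X\sigma)$.

\paragraph{Constraints, Judgements and Theories.}
A \emph{context} $\Upsilon$ is a finite set of constraints $\gamma\fix X$. We
put
\[
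 D_\Upsilon(X)=\bigcup\{\dom(\gamma)\mid(\gamma\fix X)\in\Upsilon\};
\]
this is the set $\dom(\mathtt{perm}(\Upsilon|_X))$ of~\cite{CFN}.
\emph{Judgements} have the form $\Upsilon\vdash\pi\fix t$ or
$\Upsilon\vdash t=u$. A \emph{theory} $\T=(\Sigma,Ax)$ has an arbitrary set
$Ax$ of equality judgements as axioms. We write $\vdash_\T$ for derivability by
the rules of Figure~\ref{fig:rules}. Fixed-point judgements are derived by the
first four rules alone, so for them the subscript is immaterial.

\begin{figure}[t]
\hrule
\small
\begin{gather*}
\frac{\pi(a)=a}{\Upsilon\vdash\pi\fix a}\,\rf{a}
\qquad
\frac{\Upsilon\vdash\pi\fix t_1\quad\cdots\quad\Upsilon\vdash\pi\fix t_n}
     {\Upsilon\vdash\pi\fix\f(t_1,\dots,t_n)}\,\rf{f}
\\[2ex]
\frac{\dom(\pi^{\rho^{-1}})\subseteq D_\Upsilon(X)}
     {\Upsilon\vdash\pi\fix\rho\cdot X}\,\rf{var}
\qquad
\frac{\Upsilon,(c_1\ c_2)\fix\Var(t)\vdash\pi\fix(a\ c_1)\cdot t}
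     {\Upsilon\vdash\pi\fix[a]t}\,\rf{abs}
\\[3ex]
\frac{}{\Upsilon\vdash t=t}\,\rn{refl}
\qquad
\frac{\Upsilon\vdash t=u}{\Upsilon\vdash u=t}\,\rn{symm}
\qquad
\frac{\Upsilon\vdash t=u\quad\Upsilon\vdash u=v}{\Upsilon\vdash t=v}\,\rn{tran}
\\[2ex]
\frac{\Upsilon\vdash t=u}{\Upsilon\vdash[a]t=[a]u}\,\rn{cong[\,]}
\qquad
\frac{\Upsilon\vdash t=u}
     {\Upsilon\vdash\f(\dots,t,\dots)=\f(\dots,u,\dots)}\,\rn{congf}
\\[2ex]
\frac{(\Upsilon'\vdash t=u)\in Ax\qquad
      \Upsilon\vdash\gamma^\pi\fix\pi\cdot X\sigma
      \ \text{ for all }(\gamma\fix X)\in\Upsilon'}
     {\Upsilon\vdash\pi\cdot t\sigma=\pi\cdot u\sigma}\,\rn{ax}
\\[2ex]
\frac{\Upsilon,\pi\fix X\vdash t=u\qquad\dom(\pi)\subseteq D_\Upsilon(X)}
     {\Upsilon\vdash t=u}\,\rn{fr}
\\[2ex]
\frac{\Upsilon,(c_1\ c_2)\fix\Var(t)\vdash(a\ c_1)\fix t\qquad
      \Upsilon,(d_1\ d_2)\fix\Var(t)\vdash(b\ d_1)\fix t}
     {\Upsilon\vdash(a\ b)\cdot t=t}\,\rn{perm}
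\end{gather*}
\hrule
\caption{The rules of~\cite{CFN}. The atoms $c_1,c_2,d_1,d_2$ are fresh
(Remark~\ref{rem:fresh}), and $\gamma\fix\Var(t)$ abbreviates
$\{\gamma\fix X\mid X\in\Var(t)\}$.}
\label{fig:rules}
\end{figure}

\begin{remark}[Fresh names]\label{rem:fresh}
We use only the following about the fresh names. They do not occur in $t$. In
\rf{abs} they lie outside $\dom(\pi)$, and in \rn{perm} they differ from $a$
and $b$. Any further requirement, such as absence from $\Upsilon$, only removes
derivations, so Theorem~\ref{thm:sound} covers it too.
\end{remark}

\subsection{Nominal Sets}

Suppose that permutations act on a set. A set $B\subseteq\A$ \emph{supports} an
element $x$ if $\dom(\pi)\cap B=\emptyset$ implies $\pi\cdot x=x$. It
\emph{strongly supports} $x$ if these two conditions are equivalent for all
$\pi$. In a \emph{nominal set} each element has a finite support, and in a
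\emph{strong} nominal set each element has a finite strong support. A map is
\emph{equivariant} if it commutes with the action, which is componentwise on
products.

Every element $x$ of a nominal set has a least finite support
$\supp(x)$~\cite[Chapter~2]{Pitts}. In a strong set this is simply the finite
strong support $B$. Indeed, if a finite support $B'$ omitted some $a\in B$,
then swapping $a$ with an atom outside $B\cup B'$ would fix $x$ while moving
$a$. Thus the soundness theorem does not depend on this citation.

\section{Semantics}\label{sec:semantics}

\begin{definition}[Algebras and interpretation]
A \emph{(strong) $\Sigma$-algebra} $\Alg$ is a (strong) nominal set $M$ with
equivariant maps $\atom\colon\A\to M$, $\abs\colon\A\times M\to M$, and
$f\colon M^n\to M$ for each $n$-ary $\f\in\Sigma$. For all $a$ and $x$, the
swapping $(a\ c)$ must fix $\abs(a,x)$ for all but finitely many $c$. A
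\emph{valuation} $\varsigma\colon\V\to M$ interprets terms by
\begin{align*}
 \Int{a}&=\atom(a), & \Int{\rho\cdot X}&=\rho\cdot\varsigma(X),\\
 \Int{[a]t}&=\abs(a,\Int{t}), &
 \Int{\f(t_1,\dots,t_n)}&=f(\Int{t_1},\dots,\Int{t_n}).
\end{align*}
\end{definition}

\begin{definition}[Validity and models]
A valuation $\varsigma$ \emph{satisfies} $\pi\fix t$ if
$\pi\cdot\Int{t}=\Int{t}$, and satisfies $t=u$ if $\Int{t}=\Int{u}$. It
satisfies a context if it satisfies all its members. A judgement
$\Upsilon\vdash\varphi$ is \emph{valid} in $\Alg$ if every valuation satisfying
$\Upsilon$ satisfies $\varphi$. A \emph{(strong) model} of $\T$ is a (strong)
$\Sigma$-algebra in which all axioms are valid. We write
$\Upsilon\vDash^s_\T\varphi$ for validity in all strong models of $\T$.
\end{definition}

The next two routine lemmas hold for any algebra and any valuation
$\varsigma$. We abbreviate $\supp(\Int{t})$ to $S(t)$.

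\begin{lemma}\label{lem:int}
We have $\Int{\pi\cdot t}=\pi\cdot\Int{t}$. Moreover,
$\Int{t\sigma}=\Int[\varsigma']{t}$, where $\varsigma'(X)=\Int{X\sigma}$.
\end{lemma}

\begin{proof}
Both identities follow by induction on $t$. For the first, use the action law
at suspensions and equivariance of the operations elsewhere. For the second,
use the first at suspensions and unfold the definition elsewhere.
\end{proof}

\begin{lemma}\label{lem:supp}
We have $S(\pi\cdot t)=\pi(S(t))$, and
\[
 S(a)\subseteq\{a\},\qquad
 S(\f(t_1,\dots,t_n))\subseteq\bigcup_i S(t_i),\qquad
 S([a]t)\subseteq S(t)\setminus\{a\}.
\]
\end{lemma}

\begin{proof}
A set $B$ supports $x$ exactly when $\pi(B)$ supports $\pi\cdot x$. Hence
$\supp(\pi\cdot x)=\pi(\supp(x))$, and Lemma~\ref{lem:int} gives the equation.
A permutation that fixes the arguments of an equivariant map fixes its value.
This gives the inclusions, except for the removal of $a$ in the last one. For
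that, note that $(a\ c)$ fixes $\Int{[a]t}$ for some $c\notin S([a]t)$. So
$S([a]t)$ is invariant under $(a\ c)$, and it omits $a$ because it omits $c$.
\end{proof}

\section{Soundness: Strong Models}\label{sec:sound}

Fix any $\Sigma$-algebra and any valuation $\varsigma$.

\begin{definition}[Clashes]
The set of \emph{clashes} of a context $\Upsilon$ in a term $t$ is
\[
 K_\Upsilon(t)=\bigcup\bigl\{\rho\bigl(D_\Upsilon(X)\cap S(X)\bigr)
 \bigm|\rho\cdot X\text{ is a suspension in }t\bigr\}.
\]
\end{definition}

Applying $\tau$ to $t$ replaces each $\rho$ by $\tau\circ\rho$, so
\begin{equation}\label{eq:move}
 K_\Upsilon(\tau\cdot t)=\tau(K_\Upsilon(t)).
\end{equation}
Let $\Upsilon^+$ be the context $\Upsilon,(c_1\ c_2)\fix\Var(t)$, where
$c_1,c_2$ do not occur in $t$. This adds at most $c_1,c_2$ to each
$D_\Upsilon(X)$, and each $\rho$ suspended in $t$ fixes both atoms, so
\begin{equation}\label{eq:extend}
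 K_{\Upsilon^+}(t)\subseteq K_\Upsilon(t)\cup\{c_1,c_2\}.
\end{equation}

\begin{lemma}[Clash lemma]\label{lem:clash}
If $\Upsilon\vdash\pi\fix t$ is derivable, then
$\dom(\pi)\cap S(t)\subseteq K_\Upsilon(t)$.
\end{lemma}

\begin{proof}
We argue by induction on the derivation, using Lemma~\ref{lem:supp} in each
case.
\begin{itemize}
\item \rf{a}. The intersection is empty, since $S(a)\subseteq\{a\}$ and
$\pi(a)=a$.

\item \rf{var}. The side condition says
$\dom(\pi)\subseteq\rho(D_\Upsilon(X))$. Intersect both sides with
$S(\rho\cdot X)=\rho(S(X))$.

\item \rf{f}. Take the union of the inclusions for the premises.

\item \rf{abs}. Let $b\in\dom(\pi)\cap S([a]t)$. Then $b\in S(t)$ and
$b\notin\{a,c_1,c_2\}$. So $\tau=(a\ c_1)$ fixes $b$, whence
$b\in S(\tau\cdot t)$. The induction hypothesis gives
$b\in K_{\Upsilon^+}(\tau\cdot t)$. Therefore $b\in K_{\Upsilon^+}(t)$
by~\eqref{eq:move}, and $b\in K_\Upsilon(t)=K_\Upsilon([a]t)$
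by~\eqref{eq:extend}.\qedhere
\end{itemize}
\end{proof}

\begin{theorem}[Soundness for strong models {\cite[Theorem~4.1]{CFN}}]
\label{thm:sound}
For every theory $\T$:
\begin{enumerate}
\item $\Upsilon\vdash_\T\pi\fix t$ implies $\Upsilon\vDash^s_\T\pi\fix t$;
\item $\Upsilon\vdash_\T t=u$ implies $\Upsilon\vDash^s_\T t=u$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a valuation $\varsigma$ in a strong model of $\T$. Since $S(X)$ strongly
supports $\varsigma(X)$, for every context $\Upsilon$ we have
\begin{equation}\label{eq:strong}
 \varsigma\text{ satisfies }\Upsilon
 \iff D_\Upsilon(X)\cap S(X)=\emptyset\text{ for all }X.
\end{equation}
Suppose that $\varsigma$ satisfies $\Upsilon$. Then $K_\Upsilon(t)=\emptyset$
for every term $t$.

(i) Lemma~\ref{lem:clash} gives $\dom(\pi)\cap S(t)=\emptyset$, so $\pi$ fixes
$\Int{t}$.

(ii) We use induction on derivations of equations whose context is satisfied by
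$\varsigma$. The rules \rn{refl}, \rn{symm}, \rn{tran}, \rn{cong[\,]} and
\rn{congf} are laws of equality. Three rules remain.
\begin{itemize}
\item \rn{fr}. Adding $\pi\fix X$ leaves $D_\Upsilon$ unchanged.
By~\eqref{eq:strong}, $\varsigma$ satisfies the context of the premise, and the
induction hypothesis applies.

\item \rn{perm}. By Lemma~\ref{lem:clash} and~\eqref{eq:extend}, the first
premise gives $\{a,c_1\}\cap S(t)\subseteq\{c_1,c_2\}$. Hence $a\notin S(t)$.
Likewise the second premise gives $b\notin S(t)$. So
$\Int{(a\ b)\cdot t}=(a\ b)\cdot\Int{t}=\Int{t}$.

\item \rn{ax}. Put $\varsigma'(X)=\Int{X\sigma}$. For each
$(\gamma\fix X)\in\Upsilon'$, part~(i) and Lemma~\ref{lem:int} show that
$\gamma^\pi$ fixes $\pi\cdot\varsigma'(X)$, that is, $\gamma$ fixes
$\varsigma'(X)$. So $\varsigma'$ satisfies $\Upsilon'$. The axiom is valid in
the model, and Lemma~\ref{lem:int} yields
\[
 \Int{\pi\cdot t\sigma}=\pi\cdot\Int[\varsigma']{t}
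 =\pi\cdot\Int[\varsigma']{u}=\Int{\pi\cdot u\sigma}.\qedhere
\]
\end{itemize}
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the Induction on Validity}

The obstacle described in the introduction already appears in a two-step
derivation.

\begin{example}
The rules \rf{var} and \rf{abs} give
\[
 \frac{(b\ d)\fix X,\ (c_1\ c_2)\fix X\vdash(a\ b)\fix(a\ c_1)\cdot X}
      {(b\ d)\fix X\vdash(a\ b)\fix[a]X}.
\]
Take the strong algebra of finite words over $\A$, in which $\atom(a)=a$,
$\abs(a,w)$ deletes every $a$ from $w$, and term-formers concatenate. Let
$\varsigma(X)=c_1$. This valuation satisfies the lower context, so a soundness
proof must account for it. Yet it violates both the context and the constraint
of the upper judgement. Lemma~\ref{lem:clash} still applies to that judgement:
its only clash is $a$, which the abstraction removes.
\end{example}

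The proof printed in~\cite{CFN} treats one of the twelve rules, and so takes
less space than ours. We therefore compare ours with that induction carried out
in full. The following reconstruction of the missing cases is our own. Besides
Lemmas~\ref{lem:int} and~\ref{lem:supp}, and Theorem~3.4 of~\cite{CFN} for
\rf{var} and \rn{fr}, the usual argument takes three further steps:
\begin{enumerate}
\item It proves a renaming lemma, for valuations or for whole judgements, and
uses it in \rf{abs} and \rn{perm} to move the fresh names away from the values
of the variables while keeping $\Upsilon$ satisfied.
\item It bounds $S(t)$, by another induction, in terms of the atoms of $t$ and
the supports of the values of its variables. This shows that $c_1\notin S(t)$
after the renaming.
\item It proves the $\alpha$-conversion law $\abs(a,x)=\abs(c,(a\ c)\cdot x)$
for $c\notin\supp(x)$, to pass from the premise of \rf{abs} to its conclusion.
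\end{enumerate}
Section~\ref{sec:sound} replaces these steps by~\eqref{eq:move}
and~\eqref{eq:extend}, which can be read off the definition of $K_\Upsilon$.
Both of its inductions run at a single valuation. Strong support enters only
through~\eqref{eq:strong}, which takes the place of Theorem~3.4 of~\cite{CFN}.

\subsection{Strong Carriers Are Necessary}

The counter-examples in~\cite[Section~3.3]{CFN} concern two particular
algebras. Their device, a context with two constraints on one variable, works
in every algebra that is not strong.

\begin{proposition}\label{prop:converse}
A $\Sigma$-algebra validates all derivable fixed-point judgements if and only
if it is strong.
\end{proposition}

\begin{proof}
For ``if'', apply Theorem~\ref{thm:sound}(i) with no axioms. Conversely, let
$\pi\cdot x=x$ and $a\in\dom(\pi)$. We must show $a\notin\supp(x)$. Choose
distinct atoms $c,d$ outside $\supp(x)\cup\{a\}$. The rule \rf{var} derives
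\[
 \pi\fix X,\ (c\ d)\fix X\vdash(a\ c)\fix X,
\]
and any valuation with $\varsigma(X)=x$ satisfies this context. So
$(a\ c)\cdot x=x$. Thus $\supp(x)$ is invariant under $(a\ c)$, and it omits
$a$ because it omits $c$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In any nominal algebra, a derivation of $\Upsilon\vdash\pi\fix t$ guarantees
that $\pi$ moves no atom in the support of the value of $t$, apart from
clashes. This statement passes through the rules with fresh names without any
renaming. In a strong model, satisfying the context excludes clashes, and the
soundness theorem of~\cite{CFN} follows for every theory.

\begin{thebibliography}{9}

\bibitem{AFN}
M.~Ayala-Rinc\'on, M.~Fern\'andez and D.~Nantes-Sobrinho.
On nominal syntax and permutation fixed points.
\emph{Logical Methods in Computer Science} 16(1), 19:1--19:36, 2020.

\bibitem{CFGN}
A.~K. Caires-Santos, M.~Fern\'andez, M.~J. Gabbay and D.~Nantes-Sobrinho.
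Equational reasoning in languages with binders via permutation fixed-points.
\emph{FSCD 2026}, LIPIcs 378, article~10, 2026.

\bibitem{CFN}
A.~K. Caires-Santos, M.~Fern\'andez and D.~Nantes-Sobrinho.
Strong nominal semantics for fixed-point constraints.
\emph{MFPS XL}, Electronic Notes in Theoretical Informatics and Computer
Science~4, 2024. arXiv:2407.14253.

\bibitem{CFN25}
A.~K. Caires-Santos, M.~Fern\'andez and D.~Nantes-Sobrinho.
Equational reasoning modulo commutativity in languages with binders (extended
version). arXiv:2502.19287, 2025.

\bibitem{GM}
M.~J. Gabbay and A.~Mathijssen.
Nominal (universal) algebra: equational logic with names and binding.
\emph{Journal of Logic and Computation} 19(6), 1455--1508, 2009.

\bibitem{Pitts}
A.~M. Pitts.
\emph{Nominal Sets: Names and Symmetry in Computer Science}.
Cambridge University Press, 2013.

\bibitem{Tze}
N.~Tzevelekos.
Full abstraction for nominal general references.
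\emph{Logical Methods in Computer Science} 5(3), 2009.

\bibitem{UPG}
C.~Urban, A.~M. Pitts and M.~J. Gabbay.
Nominal unification.
\emph{Theoretical Computer Science} 323, 473--497, 2004.

\end{thebibliography}
\end{document}
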